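# The Cost of Discovering Influencers from Noisy and Biased Readings of Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive social learning with step-size $\delta$, the influence of an agent is its Perron centrality times the KL divergence of its private data. Shumovskaia, Kayaalp, Cemri and Sayed showed how to learn influence from exactly observed beliefs, with error bounds polynomial in $1/\delta$, and applied their method to sentiment scores of tweets. We determine how far such guarantees extend when the readings carry Gaussian noise and unknown constant offsets. We consider two hypotheses and a fixed number of agents with independent, bounded, nondegenerate evidence. The observer knows $\delta$, the noise level and the true hypothesis, and sees $T$ steady-state rounds.

For small $\delta$, offsets alone leave the minimax mean-square error at $O(1/T)$, and noise alone makes it of order $\min\{1,1/(\delta^4T)\}$. Together they make it $e^{\Theta(1/\delta)}/T$ for large $T$, although the graph remains learnable at the polynomial rate. We also find the exact limiting risk when $\delta^{-(q+1)}\ll T\ll\delta^{-(q+2)}$ for an integer $q\ge3$. In that range the data reveal the graph, each agent's cumulants of orders $2$ to $q$, two further cumulants of the pooled evidence, and nothing else. For every polynomial budget there is a network, with a sufficiently large bound on its likelihood ratios, in which one agent holds 99% of the influence and asymptotically cannot be located better than by guessing.

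**Index Terms.** Social learning, social influence, inverse modeling, measurement noise, minimax lower bounds, cumulants.

## I. Introduction and Related Work

In adaptive social learning (ASL) [2], agents repeatedly update their beliefs with private data and pool them with the beliefs of their neighbors. A step-size $\delta$ sets the weight of new data, and small values make the decisions of the network reliable. The inverse problem asks what an outside observer can learn about the agents from the beliefs they publish.

The work [3] recovered the combination matrix using prior information on the likelihoods. Shumovskaia, Kayaalp, Cemri and Sayed [1] removed that requirement. They defined influence as centrality times informativeness and estimated both factors. With window $M$ and learning rate $\mu$, their Theorem 2 bounds the mean-square error for informativeness by $O(1/M)+O(\mu/\delta^2)+O(1/(\delta^5M^2))$. This bound was later used to detect malicious agents [4], and a causal notion of influence was developed in [5]. To our knowledge, the guarantees in this line of work all assume that beliefs are observed exactly. Blind centrality estimation [6] does not address informativeness. Work on noisy messages [7] places the noise between the agents and asks whether the state can be learned.

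In applications, beliefs have to be measured. The Twitter study in [1] obtains them from a sentiment classifier and uses $\delta=10^{-4}$. A classifier makes random errors, and it may also score some writers as consistently more positive than others. We model these effects by additive Gaussian noise and a constant offset for each agent. Under the assumptions of Sections II and III, the minimax mean-square error for influence from $T$ rounds is as follows for small $\delta$.

| | No offsets | Unknown offsets |
|---|---|---|
| **No noise** | $O(1/T)$ | $O(1/T)$ |
| **Fixed noise level** | $\Theta(\min\{1,1/(\delta^4T)\})$ | $e^{\Theta(1/\delta)}/T$ for large $T$ |

Guarantees polynomial in $1/\delta$ therefore survive either imperfection, but no algorithm retains them under both. Offsets of size $O(\delta)$ already cause the exponential cost. For polynomial observation times the risk follows a staircase, in which each additional power of $1/\delta$ reveals exactly one more cumulant of each agent's evidence.

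The lower bounds use moment matching and Hermite expansions, as in [8], [9]. The closest statistical results concern independent observations of a weak signal [10], [11]. There, at amplitude $\delta$, a moment of order $r$ costs $\delta^{-2r}$ samples. That law fails here, because the network stores evidence in its consensus for about $1/\delta$ rounds. For $r\ge4$, the cost of an agent's $r$th cumulant is $\delta^{-(r+1)}$. To show that this exponent is sharp, we compare the cumulants of whole blocks of rounds in a dimension-free inequality (Lemma 4).

We also borrow blocking and local averaging from the study of diffusions observed in noise [12], [13]. The identity that removes offsets is the normalization of a likelihood ratio, used in the manner of Jarzynski's equality [14]. One of our estimators is a form of path sampling [15].

Section II gives the model, and Sections III and IV construct the estimators. Section V states the results, which are proved in the appendices.

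## II. Social Learning Model

There are $N\ge3$ agents and, as in the Twitter study of [1], two hypotheses $\theta_0,\theta_1$. The true one is $\theta_0$. At time $i$, agent $k$ observes $\zeta_{k,i}$ and forms its public and private beliefs by
$$\psi_{k,i}(\theta)\propto L_k^\delta(\zeta_{k,i}|\theta)\,\mu_{k,i-1}^{1-\delta}(\theta),\qquad \mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}^{a_{\ell k}}(\theta).$$
Let $\Lambda_i$ and $\mathcal L_i$ be the vectors with entries $\log\frac{\psi_{k,i}(\theta_0)}{\psi_{k,i}(\theta_1)}$ and $\log\frac{L_k(\zeta_{k,i}|\theta_0)}{L_k(\zeta_{k,i}|\theta_1)}$. With $A=[a_{\ell k}]$, $P=A^{\mathsf T}$ and $\rho=1-\delta$,
$$\Lambda_i=\rho P\Lambda_{i-1}+\delta\mathcal L_i.\tag{1}$$
We work with the stationary solution. The following assumptions are quantitative forms of those used in [1] to study influence.

**Assumption 1 (Connectivity).** The matrix $A$ is left-stochastic and every entry of $A^{N^2}$ is at least $\eta$, where $0<\eta\le1/(2N)$.

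Every primitive left-stochastic matrix satisfies this for some $\eta$. The Perron vector $u$, normalized to sum to one, has entries at least $\eta$. By Doeblin's contraction, the matrices $Q_h=P^h-\mathbb 1u^{\mathsf T}$ satisfy $\|Q_h\|\le C\lambda^h$, where $C$ and $\lambda\in(0,1)$ depend only on $N$ and $\eta$.

**Assumption 2 (Private evidence).** The observations are independent over agents and i.i.d. over time. The two likelihoods of each agent have the same support. Moreover, $|\mathcal L_{k,i}|\le b$ and $\operatorname{Var}\mathcal L_{k,i}\ge\tau$, where $0<\tau\le b^2/8$.

A *network* consists of $A$ and the laws of the $\mathcal L_{k,i}$. The class $\mathcal M$ of networks satisfying both assumptions is compact when the laws carry the weak topology. Following [1], the informativeness and the influence of agent $k$ are
$$d_k=\mathbb E\mathcal L_{k,i}=D_{\rm KL}\big(L_k(\theta_0)\,\|\,L_k(\theta_1)\big),\qquad I_k=u_kd_k.$$

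Let $\xi_i=\mathcal L_i-d$ be the centered evidence and $w_i=u^{\mathsf T}\xi_i$ the *pooled evidence*. Since $\mathbb Ee^{-\mathcal L_{k,i}}=1$,
$$d_k=\log\mathbb Ee^{-\xi_{k,i}}.\tag{2}$$
Conversely, every bounded centered law can occur for $\xi_{k,i}$. To see this, define $d_k$ by (2), let $\zeta=\xi_{k,i}+d_k$ under $\theta_0$, and reweight this law by $e^{-\zeta}$ under $\theta_1$.

Iterating (1) separates a slow consensus term from a fast disagreement term:
$$\Lambda_i=m+\delta\sum_{h\ge0}\rho^h\big(w_{i-h}\mathbb 1+Q_h\xi_{i-h}\big),\qquad m=(u^{\mathsf T}d)\mathbb 1+\delta\sum_{h\ge0}\rho^hQ_hd.\tag{3}$$
We will also use
$$Q_h\mathbb 1=0,\qquad(\mathrm{Id}-P)\sum_{h\ge0}Q_h=\mathrm{Id}-\mathbb 1u^{\mathsf T}.\tag{4}$$

## III. Inverse Learning from Measured Beliefs

### A. Problem Statement

The observer sees the record
$$Y_i=\Lambda_i+\beta+\sigma Z_i,\qquad i=1,\dots,T.\tag{5}$$
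The $Z_i$ are i.i.d. standard Gaussian vectors independent of the evidence, and $\beta\in\mathbb R^N$ is a constant offset. The observer knows $\delta$, $\sigma$, the class $\mathcal M$ and the true hypothesis, but neither the network nor $\beta$. For $B\in[0,\infty]$, define the minimax risk
$$\mathcal R_B=\inf_{\widehat I}\ \sup_{\mathcal M,\ \max_k|\beta_k|\le B}\ \max_k\ \mathbb E(\widehat I_k-I_k)^2 .$$

Throughout, $\delta\le\delta_0$. The positive constants $c,C,\delta_0$ depend only on $N,\eta,b,\tau,\sigma$, and $c,C$ may change between occurrences. A constant such as $C_q$ may also depend on $q$. Norms of vectors, matrices and tensors are Euclidean. We put $n=\lceil1/\delta\rceil$, so that $c\le\rho^n\le e^{-1}$. A bar over a process denotes its time average over all available indices.

### B. Algorithm Development

Let $\Pi=\mathrm{Id}-\mathbb 1\mathbb 1^{\mathsf T}/N$, $D_i=\Pi Y_i$ and $F_i=Y_{i+1}-\rho Y_i$. Since $(P-\mathrm{Id})\mathbb 1=0$,
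$$F_i=\rho(P-\mathrm{Id})\Pi\Lambda_i+\delta\mathcal L_{i+1}+\delta\beta+\sigma(Z_{i+1}-\rho Z_i).\tag{6}$$
Hence the matrices $\Gamma=\operatorname{Cov}(\Pi\Lambda_i)$ and $\Gamma_1=(P-\mathrm{Id})\Gamma$ satisfy
$$\Gamma=\operatorname{Cov}(D_i)-\sigma^2\Pi,\qquad\Gamma_1=\rho^{-1}\operatorname{Cov}(F_i,D_i)+\sigma^2\Pi .$$
Sample covariances give estimates $\widehat\Gamma,\widehat\Gamma_1$ that do not depend on $\beta$. Let $\widehat P$ minimize $\|(P'-\mathrm{Id})\widehat\Gamma-\widehat\Gamma_1\|$ over the matrices $P'$ allowed by Assumption 1, and let $\widehat u$ be the corresponding Perron vector.

When $\beta=0$, we estimate informativeness from the mean reading, as in [1]:
$$\widehat d=\delta^{-1}(\mathrm{Id}-\rho\widehat P)\overline Y.\tag{7}$$
When $\sigma=0$ and $\beta$ is unknown, we use the fluctuations. Let $\widehat\xi_{i+1}$ be $\delta^{-1}(Y_{i+1}-\rho\widehat PY_i)$ minus its time average. Guided by (2), set
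$$\widehat d_k=\log\overline{\exp(-\widehat\xi_{k,i})}.\tag{8}$$
We clip every estimate $\widehat d_k$ to $[0,b]$ and report $\widehat I_k=\widehat u_k\widehat d_k$.

## IV. Influence Identification under Noise and Offsets

With both imperfections, the mean reading is confounded with $\beta$, and the residuals in (8) contain noise of size $\sigma/\delta$. The consensus offers a less noisy view of the evidence. An average over $n$ rounds reads it at relative amplitude $\sqrt\delta$, but does not reveal which agent supplied it. One factor of the disagreement, at amplitude $\delta$, identifies the agent.

For $r\ge2$, let $\kappa_{r,k}$ be the $r$th cumulant of $\xi_{k,i}$, and let $\kappa_r^w=\sum_ku_k^r\kappa_{r,k}$ be that of $w_i$. Define
$$U_i=\frac1{\sqrt\delta\,nN}\sum_{h=1}^n\mathbb 1^{\mathsf T}Y_{i+h},\qquad\phi_t=\frac1n\sum_{h=\max(1,t)}^n\rho^{h-t},\qquad a_r=\delta\sum_{t\le n}\phi_t^r .$$
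Appendix E shows that, for fixed $r$,
$$\operatorname{cum}_r(U_i)=\delta^{r/2-1}\big(a_r\kappa^w_r+O(\delta)\big)+\frac{\sigma^2}{\delta nN}\,\mathbb I\{r=2\},\tag{9}$$
$$\big[(\mathrm{Id}-P)\operatorname{cum}(D_i,\underbrace{U_i,\dots,U_i}_{r-1})\big]_k=\delta^{(r+1)/2}\big(\phi_0^{r-1}(u_k^{r-1}\kappa_{r,k}-\kappa_r^w)+O(\delta)\big).\tag{10}$$
We estimate $\kappa_r^w$ and $\kappa_{r,k}$ by dropping the $O(\delta)$ terms and substituting sample cumulants, $\widehat P$ and $\widehat u$.

All orders can also be used at once. Let $\widetilde Y_i=Y_i-\mathbb EY_i$ and $\chi_j=\max\{0,1-|j|/n\}$, and define
$$R_i=\delta^{-1}(\widetilde Y_i-\rho P\widetilde Y_{i-1}),\qquad X_i=\sum_j\chi_j\,u^{\mathsf T}R_{i+j}.$$
Appendix D proves the exact identity
$$d_k=-u_k\int_0^{1/u_k}\left(\frac{\mathbb E[R_{k,i}e^{-xX_i}]}{\mathbb E[e^{-xX_i}]}+xv_k\right)dx,\tag{11}$$
where $v_k=(\sigma/\delta)^2\big[(1-\rho\chi_1)u_k-\rho(\chi_1-\rho)(Pu)_k\big]$. Its plug-in version uses $\widehat P$, $\widehat u$, $\overline Y$ and time averages. The empirical denominator is replaced by $1$ whenever it is smaller than $1$.

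## V. Theoretical Results

We begin with the graph, whose estimate is unaffected by offsets.

**Lemma 1 (Graph recovery).** For $\sigma\ge0$, $T\ge2$, every network in $\mathcal M$ and every offset,
$$\mathbb E\big(\|\widehat P-P\|^2+\|\widehat u-u\|^2\big)\le C(1+\sigma/\delta)^4/T.$$

*Proof.* See Appendix A.

The *$q$-signature* of a network is the list
$$\big(A;\ \ \kappa_{r,k}\text{ for }2\le r\le q\text{ and all }k;\ \ \kappa^w_{q+1},\ \kappa^w_{q+2}\big).$$
For two networks, the second marked by primes, let
$$\Delta=\mathrm{TV}(\xi_0,\xi_0')+\sup_{h\ge0}\lambda^{-h}\|Q_h-Q'_h\|,$$
where TV is the total variation distance between the laws. Always $\Delta\le C$. The next lemma underlies all our lower bounds.

**Lemma 2 (Indistinguishable networks).** Let $\sigma>0$, $q\ge2$ and $T_\delta=T+\delta^{-2}$. Let $\mathcal V$ be the total variation distance between the centered records $(\widetilde Y_i)_{1\le i\le T}$ of two networks in $\mathcal M$.

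(a) If they share $A$ and each agent's cumulants of orders $2,\dots,q$, then, with constants $C,C_0$ independent of $q$,
$$\mathcal V\le C\delta+C\Delta\sqrt{T_\delta\,\delta^{-1}(C_0\delta)^{q+1}/(q+1)!}\,.$$

(b) If they share the $q$-signature, then $\mathcal V\le C\delta+C_q\sqrt{T_\delta\,\delta^{q+2}}$.

(c) If they share the law of $w_0$, and within each network $u_k\kappa_{2,k}$ is the same for all $k$, then $\mathcal V\le C\delta+C\Delta\sqrt{T_\delta\,\delta^4}$.

*Proof.* See Appendix B.

**Theorem 1 (Offsets alone or noise alone).** Under Assumptions 1 and 2, the following hold for all $T\ge1$ and $\delta\le\delta_0$.

(a) If $\sigma=0$, then $\mathcal R_\infty\le C/T$.

(b) If $\sigma>0$, then
$$c\min\{1,(\delta^4T)^{-1}\}\le\mathcal R_0\le C\min\{1,(\delta^4T)^{-1}\}.$$
The minimax mean-square error for $A$ has the same order, with or without offsets.

*Proof.* See Appendix C.

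**Theorem 2 (Exponential cost of both imperfections).** Under Assumptions 1 and 2, let $\sigma>0$ and $\delta\le\delta_0$. There is a finite $T_0(\delta)$ such that, for all $T\ge T_0(\delta)$,
$$\frac{e^{c/\delta}}T\le\mathcal R_{b\delta}\le\mathcal R_\infty\le\frac{e^{C/\delta}}T .$$
The upper bound holds for all $T\ge1$. The lower bound holds even if $A$ is known to be $\mathbb 1\mathbb 1^{\mathsf T}/N$.

*Proof.* See Appendix D.

The lower bound of Theorem 2 concerns very long records. To describe records of polynomial length, let $\omega_q$ be the maximum of $|I_k-I'_k|$ over all $k$ and all pairs of networks in $\mathcal M$ with the same $q$-signature.

**Theorem 3 (Exact staircase).** Under Assumptions 1 and 2, fix $\sigma>0$ and an integer $q\ge3$. Let $\delta\to0$ with $T=T(\delta)$.

(a) If $\delta^{q+1}T\to\infty$, the $q$-signature can be estimated consistently, uniformly over networks and offsets, and $\limsup\mathcal R_\infty\le\omega_q^2/4$.

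(b) If $\delta^{q+2}T\to0$, any two networks with the same $q$-signature have, for suitable offsets, records whose total variation distance tends to zero. Moreover, $\liminf\mathcal R_\infty\ge\omega_q^2/4$.

When both conditions hold, $\mathcal R_\infty\to\omega_q^2/4$. The levels satisfy
$$\frac{2e^{-b/2}}N\,\frac{(b/4)^{q+1}}{(q+1)!}\le\omega_q\le2e^{2b}\,\frac{(2b)^{q+1}}{(q+1)!}.\tag{12}$$

*Proof.* See Appendix E.

Thus, if $q\ge4$ and $\omega_q<2\epsilon<\omega_{q-1}$, the number of rounds needed for root-mean-square error $\epsilon$ is $\Theta(\delta^{-(q+1)})$ as $\delta\to0$. By (12), the exponent grows like $\log(1/\epsilon)/\log\log(1/\epsilon)$. No fixed power of $1/\delta$ gives consistency.

For fixed $b$, the levels $\omega_q$ decay quickly. For large $b$, the unresolved part can be nearly all of the influence.

**Corollary 1 (A dominant influencer that cannot be found).** Fix $N\ge3$, $\sigma>0$, $a>0$ and $\epsilon\in(0,1)$. There are two evidence laws with bounded likelihood ratios, *expert* and *ordinary*, that do not depend on $\delta$ and have the following property. Let $A=\mathbb 1\mathbb 1^{\mathsf T}/N$, let one uniformly chosen agent be the expert, and let all others be ordinary. Give the expert a suitable offset of size $O(\delta)$ and the others no offset.

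Then the expert holds at least a fraction $1-\epsilon$ of $\sum_kI_k$. Yet every rule based on $T\le\delta^{-a}$ rounds names the expert with probability at most $1/N+o(1)$ as $\delta\to0$.

*Proof.* See Appendix F.

## VI. Conclusions

The two factors of the influence measure in [1] respond differently to measurement error. In model (5), centrality can be learned in polynomially many rounds whatever the offsets. Informativeness can be read either from the mean beliefs or from the law of their fluctuations. Offsets remove the first source, and noise makes the second exponentially expensive.

These are worst-case statements at fixed $N$ and $\sigma$. They do not contradict the theorems of [1] or show that its empirical rankings are wrong. They show that extending its guarantees to measured beliefs requires further information, such as calibrated readings or a restricted family of likelihoods. The dependence on $N$ and the constant in the exponent of Theorem 2 remain open.

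## Appendix A: Proof of Lemma 1

Call $V_i=\sum_t\langle c_{i-t},(\xi_t,Z_t)\rangle$ a *linear process*, and write $|V|_1=\sum_t\|c_t\|$ and $|V|_2^2=\sum_t\|c_t\|^2$. The inputs are independent, centered and sub-Gaussian. Hence $\|V_i\|_{L^p}\le C_p|V|_2$, and an average over $T$ consecutive indices satisfies $\|\overline V\|_{L^p}\le C_p|V|_1/\sqrt T$.

**Lemma 3 (Averages of products).** For linear processes $V^1,\dots,V^r$ and an average over $T$ consecutive indices,
$$\operatorname{Var}\Big(\overline{V^1\cdots V^r}\Big)\le\frac{C_r}T\Big(\sum_l|V^l|_1\prod_{j\ne l}|V^j|_2\Big)^2.$$

*Proof.* Resample $(\xi_t,Z_t)$. By telescoping and Hölder's inequality, the product at time $i$ changes in $L^2$ by at most $e_{i-t}=C_r\sum_l\|c^l_{i-t}\|\prod_{j\ne l}|V^j|_2$. The Efron–Stein inequality [17] bounds a variance by the sum of the mean-square changes under such resamplings. This gives $T^{-2}\sum_t(\sum_{i=1}^Te_{i-t})^2\le T^{-1}(\sum_te_t)^2$. ∎

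By (3) and (6), the centered coordinates of $D_i$ and $F_i$ are linear processes with $|\cdot|_1\le C(\delta+\sigma)$. Lemma 3 and the $L^4$ bound on sample means show that $\epsilon=\|\widehat\Gamma-\Gamma\|+\|\widehat\Gamma_1-\Gamma_1\|$ satisfies $\mathbb E\epsilon^2\le C(\delta+\sigma)^4/T$.

The objective defining $\widehat P$ is at most $C\epsilon$ at $P$, and hence also at $\widehat P$. Therefore $\|(\widehat P-P)\Gamma\|\le C\epsilon$. The term $h=0$ in (3) gives $\Gamma=\Pi\Gamma\Pi\succeq\tau\delta^2\Pi$. Since $\widehat P-P=(\widehat P-P)\Pi$, we obtain $\|\widehat P-P\|\le C\epsilon/\delta^2$. Finally, (4) gives $\widehat u^{\mathsf T}-u^{\mathsf T}=\widehat u^{\mathsf T}(\widehat P-P)\sum_hQ_h$, so $\|\widehat u-u\|\le C\|\widehat P-P\|$. ∎

## Appendix B: Proof of Lemma 2

Write $H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$. Recall that $\mathrm{TV}\le H$ and that $H^2$ is subadditive over product measures [16]. Let $\gamma$ be the standard Gaussian density and $\kappa_r(\pi)$ the $r$th cumulant tensor of a law $\pi$.

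**Lemma 4 (Gaussian smoothing).** Let $\pi_t,\pi'_t$, $1\le t\le n$, be centered laws on the ball of radius $\varepsilon\le1$ in a Euclidean space. Suppose that the $r$th moment tensors of $\pi_t$ and $\pi_t'$ differ in norm by at most $\Delta_0\varepsilon^r$, for all $r$ and $t$. Put $\pi_{t,s}=(1-s)\pi_t+s\pi'_t$ and $p_s=\pi_{1,s}*\cdots*\pi_{n,s}*\gamma$. For every $J\ge2$,
$$H(p_0,p_1)\le\sup_{0\le s\le1}\sum_{r=2}^J\Big\|\sum_t\partial_s\kappa_r(\pi_{t,s})\Big\|+C_Jn\Delta_0\varepsilon^{J+1},\tag{13}$$
where $C_J$ depends only on $J$. If the moment tensors agree through order $J$, then
$$H(p_0,p_1)\le2n\Delta_0\,\varepsilon^{J+1}/\sqrt{(J+1)!}\,.\tag{14}$$

*Proof.* Write $\|f\|_g^2=\int f^2/g$. Differentiating $\sqrt{p_s}$ gives $H(p_0,p_1)\le\frac12\sup_s\|\partial_sp_s\|_{p_s}$. We use three facts.

1. By Cauchy–Schwarz, $\|\pi*f\|_{\pi*g}\le\|f\|_g$ for every probability law $\pi$.
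2. By Jensen's inequality and centering, $\pi_{t,s}*\gamma\ge e^{-1/2}\gamma$.
3. Suppose $\|f\|_\gamma<\infty$ and $e^{-\|z\|^2/2}\int e^{\langle z,y\rangle}f(y)\,dy=\sum_r\langle\Psi_r,z^{\otimes r}\rangle/r!$ with symmetric tensors $\Psi_r$. Then Parseval's identity for Hermite polynomials gives $\|f\|_\gamma^2=\sum_r\|\Psi_r\|^2/r!$.

Fix $s$. Let $M_{t,s}$ be the moment generating function of $\pi_{t,s}$, and let
$$\mathcal D_t(z)=\sum_{r=2}^J\langle\partial_s\kappa_r(\pi_{t,s}),z^{\otimes r}\rangle/r!\,.$$
This is the Taylor polynomial of degree $J$ of $\partial_s\log M_{t,s}=(M_{t,1}-M_{t,0})/M_{t,s}$. Define
$$f_t=(\pi'_t-\pi_t)*\gamma-\mathcal D_t(-\nabla)(\pi_{t,s}*\gamma).$$
The ratio $f_t/\gamma$ grows at most exponentially, so fact 3 applies. The corresponding transform is $M_{t,1}-M_{t,0}-\mathcal D_tM_{t,s}$, whose coefficients $\Psi_r$ vanish for $r\le J$.

A cumulant tensor is a combination of tensor products of moment tensors. Each term of its derivative in $s$ contains one moment difference, so $\|\partial_s\kappa_j(\pi_{t,s})\|\le C_j\Delta_0\varepsilon^j$. Leibniz's rule now gives
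$$\|\Psi_r\|\le\Delta_0\varepsilon^r+\sum_{j\le J}\binom rjC_j\Delta_0\varepsilon^r\le C_J\Delta_0(2\varepsilon)^r.$$
Thus $\|f_t\|_\gamma\le C_J\Delta_0\varepsilon^{J+1}$.

Let $\pi_{-t,s}$ be the convolution of the $\pi_{t',s}$ with $t'\ne t$. Then
$$\partial_sp_s=\Big(\sum_t\mathcal D_t\Big)(-\nabla)\,p_s+\sum_t\pi_{-t,s}*f_t .$$
By facts 1 and 3, the first term has squared $\|\cdot\|_{p_s}$ norm at most $\sum_{r=2}^J\|\sum_t\partial_s\kappa_r(\pi_{t,s})\|^2/r!$. By facts 1 and 2, each remaining term has norm at most $e^{1/4}\|f_t\|_\gamma$. This proves (13).

If the moments agree through order $J$, then $\mathcal D_t=0$ and
$$\|f_t\|^2_\gamma\le\Delta_0^2\sum_{r>J}\varepsilon^{2r}/r!\le e\Delta_0^2\varepsilon^{2J+2}/(J+1)!\,.$$
This proves (14). ∎

**Step 1: reduction to independent blocks.** Remove from the centered record the contributions of all $\xi_t$ with $t\le-n^2$. The removed vector has norm at most $C\rho^{n^2}\delta^{-1/2}\le C\delta$, uniformly in $T$. Conditionally on the evidence, this is a shift of Gaussian noise. It therefore changes the law by at most $C\delta$ in total variation.

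For $-n\le j<T/n$ and $1\le i\le T+n^2$, define
$$Y^{(j)}_i=\delta\sum_{t=1}^{\min(i,n)}\rho^{i-t}P^{i-t}\xi_{jn+t}+\sigma\sqrt{\rho^i/2}\,Z_i^{(j)},$$
with independent standard Gaussian vectors $Z^{(j)}_i$. The block records $Y^{(j)}$ are i.i.d., and there are at most $C\delta T_\delta$ of them.

The sum $\sum_{j:\,jn<i}Y^{(j)}_{i-jn}$ has the same signal as the truncated record at time $i$. Its noise is independent over times and agents, with variance at most $\sigma^2/(2(1-\rho^n))<\sigma^2$. Adding independent noise thus reproduces the truncated record, by a rule that does not depend on the network. Consequently,
$$\mathcal V\le C\delta+C\sqrt{\delta T_\delta}\;H_*,\tag{15}$$
where $H_*$ is the Hellinger distance between the two laws of $Y^{(0)}$.

**Step 2: one block.** Rescale $Y^{(0)}$ to unit noise. Its signal becomes $\sum_{t=1}^nS_t$, where $S_t=w_tg_t+V_t$. The vectors $g_t,V_t$ vanish at times $i<t$, and for $i\ge t$,
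$$g_t(i)=\frac{\sqrt2\,\delta}\sigma\rho^{i/2-t}\,\mathbb 1,\qquad V_t(i)=\frac{\sqrt2\,\delta}\sigma\rho^{i/2-t}\,Q_{i-t}\xi_t .$$
The vector $g_t$ is deterministic and is the same for both networks. With $\ell_t(i)=\lambda^{i-t}\mathbb I\{i\ge t\}$,
$$\|g_t(i)\|\le C\delta\rho^{i/2},\qquad\|V_t(i)\|\le C\delta\,\ell_t(i).\tag{16}$$
In particular $\|S_t\|\le\varepsilon/2$, where $\varepsilon=\sqrt{C_0\delta}\le1$ for a suitable constant $C_0$.

The term $h=0$ in $\Delta$ gives $\|u-u'\|\le\Delta$. Replacing $u,Q_h$ by $u',Q_h'$ therefore changes $w_t$ by at most $C\Delta$, changes $V_t(i)$ by at most $C\Delta\delta\ell_t(i)$, and changes $S_t$ by at most $C\Delta\varepsilon$. The laws of $\xi_t$ and $\xi_t'$ differ by at most $\Delta$ in total variation. Hence the $r$th moment tensors of $S_t$ and $S'_t$ differ by at most $C(r+1)\Delta(\varepsilon/2)^r\le C\Delta\varepsilon^r$. Lemma 4 applies with $\Delta_0=C\Delta$.

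In case (a), independence over agents implies that $\xi_t$ and $\xi'_t$ have the same joint moments through order $q$. So do $S_t$ and $S_t'$, which are their images under the same linear map. Equations (14) and (15) prove (a).

**Step 3: counting powers of $\delta$.** Realize $\pi_{t,s}$ by taking the pair $(w_t,V_t)$ from the second network with probability $s$. Expand $\partial_s\kappa_r(\pi_{t,s})$ by multilinearity. Say that a term has *type $a$* if $a$ of its slots contain $V_t$ and the others contain $w_tg_t$.

Each summand in the derivative of a joint cumulant contains one difference of joint moments. By (16) and the comparisons in Step 2, the entries of a term of type $a$ are bounded, after ordering the slots, by
$$C_r\Delta\,\delta^r\prod_{l\le a}\ell_t(i_l)\prod_{l>a}\rho^{i_l/2}.$$
We have $\langle\ell_t,\ell_{t'}\rangle\le C\lambda^{|t-t'|}$ and $\sum_i\rho^i\le1/\delta$. For $a\ge1$, the sum of such a term over $t\le n$ therefore has squared norm at most
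$$C_r\Delta^2\delta^{2r}\,\delta^{-(r-a)}\sum_{t,t'\le n}\lambda^{a|t-t'|}\le C_r\Delta^2n\,\delta^{r+a}.\tag{17}$$
The term of type $0$ vanishes if $w_t$ and $w_t'$ have the same moments through order $r$. The square of the remainder in (13) is at most $C_J\Delta^2n\delta^J$.

For (b), take $J=q+2$. All derivatives of order $r\le q$ vanish, as in (a). For $r=q+1$ and $r=q+2$, the terms of type $0$ vanish, and all others have $r+a\ge q+2$. Thus $H_*^2\le C_qn\delta^{q+2}$.

For (c), take $J=4$. All terms of type $0$ vanish. In each network, $\mathbb E[w_t\xi_t]=(u_k\kappa_{2,k})_k$ is a multiple of $\mathbb 1$, so (4) gives $\mathbb E[w_tV_t]=0$. The same holds for the mixture, so the terms with $r=2$ and $a=1$ vanish. All others have $r+a\ge4$, and $H_*^2\le C\Delta^2n\delta^4$.

Substituting these bounds in (15) completes the proof. ∎

## Appendix C: Proof of Theorem 1

The risk never exceeds $b^2$, so for the upper bounds we may assume $T\ge2$.

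**Part (a).** When $\sigma=0$,
$$\widehat\xi_{i+1}=\xi_{i+1}-\overline\xi-\rho\delta^{-1}(\widehat P-P)(D_i-\overline D),$$
and (3) gives $\|D_i-\overline D\|\le C\delta$ surely. Hence (8) differs from $\log\overline{\exp(-\xi_{k,i})}$ by at most $\|\overline\xi\|+C\|\widehat P-P\|$. The variables $e^{-\xi_{k,i}}$ are i.i.d., lie in $[e^{-2b},e^{2b}]$, and have mean $e^{d_k}$. Lemma 1 now gives (a).

**Upper bound in (b).** Since $\delta d=(\mathrm{Id}-\rho P)m$, estimator (7) satisfies
$$\delta(\widehat d-d)=(\mathrm{Id}-\rho\widehat P)(\overline Y-m)-\rho(\widehat P-P)\Pi m .$$
By (3), $\mathbb E\|\overline Y-m\|^2\le C/T$ and $\|\Pi m\|\le C\delta$. Lemma 1 gives $\mathbb E\|\widehat d-d\|^2\le C/(\delta^4T)$. It also supplies the bounds for $u$ and $A$.

**Two tools for the lower bounds.** Suppose that two laws of the record are at total variation distance $v$ and have target values $z,z'$. Integrate the inequality $\|\widehat z-z\|^2+\|\widehat z-z'\|^2\ge\|z-z'\|^2/2$ against the minimum of the two densities. The larger of the two risks is then at least
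$$(1-v)\,\|z-z'\|^2/4.\tag{18}$$

For $q\ge2$ and $|\alpha|\le1$, let $\nu_{q,\alpha}$ be the law of $-(b/2)\cos\varphi$, where $\varphi$ has density $(1+\alpha\cos((q+1)\varphi))/\pi$ on $[0,\pi]$. Its moments through order $q$ do not depend on $\alpha$. In particular, it has mean $0$ and variance $b^2/8$. Also $\mathrm{TV}(\nu_{q,\alpha},\nu_{q,\alpha'})\le|\alpha-\alpha'|$. Its informativeness (2) is $d(\alpha)=\log(B_0+\alpha B_{q+1})$, where
$$B_p=\frac1\pi\int_0^\pi e^{(b/2)\cos\varphi}\cos(p\varphi)\,d\varphi=\sum_{j\ge0}\frac{(b/4)^{2j+p}}{j!\,(j+p)!}.$$
Since $0\le d(\alpha)\le b/2$, these laws satisfy Assumption 2. For $\alpha\ge0$,
$$d(\alpha)-d(-\alpha)\ge\frac{2\alpha B_{q+1}}{B_0}\ge2\alpha e^{-b/2}\frac{(b/4)^{q+1}}{(q+1)!}.\tag{19}$$

**Lower bound in (b).** Let $x=e_1-e_2$ and $y=e_1+e_2-2e_3$, where the $e_k$ are the coordinate vectors. The vectors $\mathbb 1,x,y$ are orthogonal. For $|\alpha|\le1/(4N)$, set
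$$P=\mathbb 1\mathbb 1^{\mathsf T}/N+\alpha xy^{\mathsf T},\qquad d=(\log B_0)\mathbb 1+c_1(y-6\alpha x).$$
For a small constant $c_1>0$, each $d_k$ is realized by a law $\nu_{2,\alpha_k}$, with $\alpha_k$ a Lipschitz function of $d_k$. The matrix $P$ is doubly stochastic with entries at least $1/(2N)$. The network thus belongs to $\mathcal M$, has $u=\mathbb 1/N$, and has equal variances.

Here $Q_0=\Pi$, $Q_1=\alpha xy^{\mathsf T}$ and $Q_h=0$ for $h\ge2$. Equation (3) gives
$$m=(\log B_0)\mathbb 1+c_1\delta y-6c_1\alpha\delta^2x .$$
Compare $\alpha>0$ with $-\alpha$. This exchanges the evidence laws of agents 1 and 2 and so preserves the law of $w_0$. Lemma 2(c) applies with $\Delta\le C\alpha$. The difference of the means adds at most $C\alpha\delta^2\sqrt T$ in total variation, by the Gaussian shift bound.

Take $\alpha=c\min\{1,\delta^{-2}T^{-1/2}\}$ with $c$ small. The two records with $\beta=0$ are then at distance at most $1/2$, while both $I_1$ and $A$ differ by a constant multiple of $\alpha$. Apply (18). ∎

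## Appendix D: Proof of Theorem 2

**Planted networks.** Given two centered laws with informativeness $d^+>d^-$, let $A=\mathbb 1\mathbb 1^{\mathsf T}/N$. Give one agent the first law and the offset $-\delta(d^+-d^-)$. Give every other agent the second law and no offset. By (3), $m=\rho(u^{\mathsf T}d)\mathbb 1+\delta d$. Hence neither $\mathbb EY_i$ nor the law of $w_0$ depends on the position of the planted agent. All offsets are at most $b\delta$ in absolute value.

**Lower bound.** Let $z=b^2/(16C_0\delta)$ and $p=\lfloor z/e\rfloor$, so that $p\ge3$ for small $\delta$. Use the laws $\nu_{p-1,\alpha}$ and $\nu_{p-1,-\alpha}$, and compare planting at agents 1 and 2. Then $\Delta\le4\alpha$. For a small constant $c_2$, choose
$$\alpha^2=\frac{c_2\,\delta\,p!}{(C_0\delta)^p\,T}.$$
Take $T_0(\delta)\ge\delta^{-2}$ large enough that $\alpha\le1$ for $T\ge T_0(\delta)$. By Lemma 2(a), the two records are at distance at most $1/2$. Equations (18) and (19) give
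$$\mathcal R_{b\delta}\ge c\,\alpha^2\frac{(b/4)^{2p}}{(p!)^2}\ge\frac{c\,\delta}T\,\frac{z^p}{p!}\ge\frac{c\,\delta}T\Big(\frac zp\Big)^p\ge\frac{c\,\delta\,e^p}T .$$
Since $p$ is of order $1/\delta$, this is at least $e^{c/\delta}/T$ for $\delta\le\delta_0$.

**Proof of (11).** From (1), (5) and $u^{\mathsf T}P=u^{\mathsf T}$,
$$R_i=\xi_i+\frac\sigma\delta(Z_i-\rho PZ_{i-1}),\qquad X_i=\sum_j\chi_jw_{i+j}+\frac\sigma\delta\sum_j(\chi_j-\rho\chi_{j+1})\,u^{\mathsf T}Z_{i+j}.\tag{20}$$
The Gaussian parts of $R_{k,i}$ and $X_i$ have covariance $v_k$. The coefficient of $\xi_{k,i}$ in $X_i$ is $u_k$. With $K_k(z)=\log\mathbb Ee^{z\xi_{k,i}}$, independence therefore gives
$$\frac{\mathbb E[R_{k,i}e^{-xX_i}]}{\mathbb E[e^{-xX_i}]}=K_k'(-xu_k)-xv_k .$$
The right side of (11) equals $K_k(-1)-K_k(0)$, which is $d_k$ by (2).

**Upper bound.** The claim is trivial for $T\le 8n$, so assume $T>8n$. In (20), the evidence part of $X_i$ is bounded by $C/\delta$. Since $|\chi_j-\rho\chi_{j+1}|\le2\delta$, its Gaussian part has variance at most $C/\delta$. Thus $\mathbb Ee^{t|X_i|}\le e^{C_t/\delta}$ for every fixed $t>0$. Jensen's inequality gives $\mathbb Ee^{-xX_i}\ge1$.

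The pairs $(R_i,X_i)$ at times more than $2n$ apart are independent. For each $x\in[0,1/\eta]$, the time averages of $R_{k,i}e^{-xX_i}$ and $e^{-xX_i}$ therefore have variance at most $e^{C/\delta}/T$.

It remains to control the substitution of estimates. Put
$$\epsilon=\|\widehat P-P\|+\|\widehat u-u\|+\|\overline Y-\mathbb EY_i\|,\qquad G_i=1+\frac1{2n+1}\sum_{|j|\le n}\|Z_{i+j}\| .$$
Lemma 1 and (3) give $\mathbb E\epsilon^2\le C/(\delta^4T)$, and Jensen's inequality gives $\mathbb Ee^{tG_i}\le C_t$. Because $\Lambda_i$ is bounded, the plug-in variables satisfy
$$\|\widehat R_i-R_i\|+|\widehat X_i-X_i|\le C\epsilon\,\delta^{-2}G_i,\qquad\|R_i\|\le C\delta^{-2}G_i .$$
On the event $\epsilon\le\delta^2$, substitution thus changes $R_{k,i}e^{-xX_i}$ and $e^{-xX_i}$ by at most $\epsilon W_i$, uniformly in $x\in[0,1/\eta]$, where
$$W_i=C\delta^{-4}G_i^2\exp(C|X_i|+CG_i).$$
The $W_i$ are also independent at distances above $2n$, and $\mathbb EW_i^2\le e^{C/\delta}$. By Markov's and Chebyshev's inequalities, the event $\{\epsilon\le\delta^2,\ \overline W\le\mathbb EW_i+1\}$ fails with probability at most $e^{C/\delta}/T$. The loss is bounded, so its complement contributes at most $e^{C/\delta}/T$ to the risk.

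On this event, both plug-in averages have mean-square error at most $e^{C/\delta}/T$ for each $x$. So does their ratio, because the true and the corrected empirical denominators are at least $1$ and the true numerator is at most $e^{C/\delta}$ in absolute value. The error in $v_k$ is at most $C\epsilon/\delta^2$. Finally, the true integrand $K_k'(-xu_k)$ is bounded by $2b$. Using $\widehat u_k$ in the prefactor and upper limit of (11) therefore costs at most $C\epsilon$. Integrating the errors over $[0,1/\eta]$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

Constants here may depend on $q$. All stochastic orders are uniform over networks and offsets.

**Proof of (9) and (10).** By (3), the evidence part of $U_0-\mathbb EU_0$ is $\sqrt\delta\sum_{t\le n}\langle f_t,\xi_t\rangle$, where
$$f_t=\frac1n\sum_{h=\max(1,t)}^n\rho^{h-t}\big(u+Q_{h-t}^{\mathsf T}\mathbb 1/N\big)=\phi_tu+O(\delta\rho^{|t|}).$$
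We have $0\le\phi_t\le C\rho^{|t|}$, and $\phi_{-j}=\rho^j\phi_0$ for $j\ge0$. Also $\phi_0\ge\rho^n\ge c$, so $a_r\ge\phi_0^r/r\ge c$.

Cumulants add over independent summands. The evidence thus contributes $\delta^{r/2}\sum_{t,k}f_{t,k}^r\kappa_{r,k}$ to $\operatorname{cum}_r(U_0)$, and the noise contributes only the variance $\sigma^2/(\delta nN)$. This gives (9).

The noises in $D_0$ and $U_0$ are independent, so
$$\operatorname{cum}(D_0,U_0,\dots,U_0)=\delta^{(r+1)/2}\sum_{j\ge0}\rho^j\,\Pi Q_j\,\big(f_{-j,k}^{r-1}\kappa_{r,k}\big)_k .$$
Here $\rho^jf_{-j,k}^{r-1}=(\phi_0u_k)^{r-1}+O(\delta(1+j))$ and $\sum_j(1+j)\|Q_j\|\le C$. Multiply by $\mathrm{Id}-P$, and use $(\mathrm{Id}-P)\Pi=\mathrm{Id}-P$ and (4). This gives (10).

**Estimation of the signature.** Assume $\delta^{q+1}T\to\infty$. Sample cumulants of order at least two are invariant under shifts, so we may treat $D_i$ and $U_i$ as centered. We have $|U|_2\le C$ and $|U|_1\le C\delta^{-1/2}$. By Lemma 3,
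$$\mathbb EU_i^j=O(1),\qquad\overline{U^j}-\mathbb EU_i^j=O_P\big((\delta T)^{-1/2}\big).\tag{21}$$

Split $D_i=\Pi(\Lambda_i-m)+\sigma\Pi Z_i$. The coordinates of the first part have $|\cdot|_1\le C\delta$, so Lemma 3 bounds the variance of their contribution to $\overline{DU^j}$ by $C\delta/T$. The vectors $Z_iU_i^j$ are centered and uncorrelated over time, because $Z_i$ is independent of $(U_i,Z_{i'},U_{i'})$ for $i'>i$. Hence
$$\mathbb E[D_iU_i^j]=O(\delta),\qquad\overline{DU^j}-\mathbb E[D_iU_i^j]=O_P(T^{-1/2}).\tag{22}$$

The cumulant in (9) is a polynomial in the moments in (21), so its sample version has error $O_P((\delta T)^{-1/2})$. Each monomial of the cumulant in (10) contains exactly one moment from (22). Its sample version therefore has error $O_P(T^{-1/2}+\delta(\delta T)^{-1/2})=O_P(T^{-1/2})$. Together with Lemma 1, these bounds give
$$\widehat\kappa^w_r-\kappa_r^w=O_P\big(\delta+(\delta^{r-1}T)^{-1/2}\big),\qquad 2\le r\le q+2,$$
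$$\widehat\kappa_{r,k}-\kappa_{r,k}=O_P\big(\delta+(\delta^{r+1}T)^{-1/2}+(\delta^4T)^{-1/2}\big),\qquad2\le r\le q.$$
Since $q\ge3$, these errors and the error in $\widehat P$ tend to zero.

**The risk in (a).** Choose $\epsilon_\delta\to0$ so slowly that the estimated signature is within $\epsilon_\delta$ of the truth with probability tending uniformly to one. Report the midpoint of the range of $I_k$ over all networks whose signature is within $\epsilon_\delta$ of the estimate, or $0$ if there are none.

On the event just described, the error is at most half the largest influence difference between two networks with signatures at distance at most $2\epsilon_\delta$. Signature and influence are continuous on the compact class $\mathcal M$, so this largest difference tends to $\omega_q$. The loss is bounded, and (a) follows.

**Part (b).** Give each network the offset $\beta=-m$, which centers its record. By Lemma 2(b), the total variation distance tends to zero. Apply (18) to a pair attaining $\omega_q$.

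**Proof of (12).** Planting $\nu_{q,1}$ among copies of $\nu_{q,-1}$, at agent 1 or at agent 2, gives two networks with the same $q$-signature. The lower bound follows from (19).

For the upper bound, two networks with the same signature have the same $u$ and the same central moments through order $q$. Since $|\xi_{k,i}|\le2b$, Taylor's theorem gives
$$|\mathbb Ee^{-\xi_{k,i}}-\mathbb Ee^{-\xi'_{k,i}}|\le2e^{2b}(2b)^{q+1}/(q+1)!\,.$$
Both expectations are at least $1$. By (2), the same bound holds for $|d_k-d'_k|$, and hence for $|I_k-I_k'|$. ∎

## Appendix F: Proof of Corollary 1

Fix an integer $q\ge\max\{3,a\}$. Let the ordinary centered evidence be uniform on $[-1,1]$, so that $d^-=\log\sinh1$. For large $\ell$, let $g_\ell$ be the unique polynomial of degree at most $q$ with
$$\int_{-1}^1x^jg_\ell(x)\,dx=\ell^{-q-1}(-\ell)^j,\qquad0\le j\le q.$$
The right sides are $O(1/\ell)$, so $|g_\ell|\le1/2$ on $[-1,1]$ for large $\ell$.

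Let the expert's centered evidence have density $1/2-g_\ell$ on $[-1,1]$ and an atom of mass $\ell^{-q-1}$ at $-\ell$. This is a probability law with the same moments through order $q$ as the uniform law. By (2),
$$d^+\ge\ell-(q+1)\log\ell .$$
Fix $\ell$ so large that $d^+/(d^++(N-1)d^-)\ge1-\epsilon$. Both laws satisfy Assumption 2 with $b=2\ell$ and $\tau=1/3$.

The $N$ planted networks of Appendix D built from these laws have the same mean reading and the same $q$-signature. For $T\le\delta^{-a}$, Lemma 2(b) shows that their records are at pairwise distance $o(1)$. The average success probability of any rule is therefore within $o(1)$ of its value when the record is independent of the expert's position. That value is at most $1/N$. ∎
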